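# The Profit of Fairness: Utilization Caps as Reserve Prices in Incentivized Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In incentivized online learning (IOL), a principal pays agents with private costs to pull bandit arms, and each agent has a cap on how often he may be used. The mechanism of Wang, Gao and Huang maximizes welfare, and is only known to let the principal roughly break even. We ask what fraction of the *optimal* profit it earns. Without caps the fraction can be zero. We show that the caps alone make it a constant, for independent regular costs that may differ arbitrarily across agents. As the caps shrink, the guarantee tends to 1/2, both when an agent has one cost for all arms and when he has an independent cost for each arm. In the first case 1/2 is the exact limit. We also prove a Bulow–Klemperer-type theorem that needs no symmetry and no extra bidders. In any matroid, if no bidder wins with probability above $\phi$, then VCG without reserves earns a $(1-\phi)/(2-\phi)$ fraction of the optimal revenue. This is tight for every $\phi$.

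## I. Introduction

### A. Background and Motivation

A crowdsensing platform or an edge-computing provider often cannot take the actions whose rewards it wants to learn. It has to hire agents, who know their own costs and do not want to be overused. Wang, Gao and Huang [1] model this as the IOL framework. Their mechanism $\mathfrak A$ combines optimistic reward estimates, a VCG auction, and one Lagrange multiplier for each agent's utilization cap.

Mechanism $\mathfrak A$ is designed for welfare. For the principal, [1] proves that the profit over $T$ slots is at least $-\tilde O(\sqrt T)$, and leaves profit-maximizing design to future work. Yet the simulations there show a positive profit that grows with the crowd.

### B. Profit in the IOL Framework

Consider one agent and one arm. With no cap, $\mathfrak A$ pays the whole estimated reward, and the principal keeps nothing. With a binding cap $\phi$, the multiplier is deducted from the payment, which settles at the $\phi$-quantile of the agent's cost. A rule introduced to protect the agent thus acts as a reserve price. This suggests our question:

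> *Do the fairness caps make the welfare mechanism approximately profit-optimal?*

With many agents the answer is not evident. A cap that does not bind creates no reserve. A cap that binds weakens that agent as a competitor. Moreover, the agents are not identical, and their costs may be multi-dimensional.

### C. Main Results and Key Contributions

- *Profit Guarantee:* The unmodified mechanism $\mathfrak A$ earns an explicit constant fraction of the profit of a fully informed principal (Theorem 1).
- *An Exact Market-Share Bound:* The largest winning probability determines the worst-case revenue ratio of VCG in matroid markets (Theorems 2 and 3).
- *Power of Crowd:* With small caps, $\mathfrak A$ earns almost half of the optimal profit, and half is the exact limit for common costs (Corollary 1).
- *Caps in Place of Reserves:* When costs do not exceed rewards, one distribution-independent cap approximates even the optimal *uncapped* profit (Corollary 2).

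Section II discusses earlier work. Sections III and IV give the model and the mechanism. Section V states the results, Section VI evaluates the constants, and Section VII concludes. All proofs are in the appendices.

## II. Related Works

### A. Learning with VCG Payments

Kandasamy et al. [2] learn the VCG outcome from bandit feedback, and measure the seller against VCG revenue. Dai et al. [3] maximize welfare under long-term constraints with forward-looking agents. Our benchmark is instead the optimal profit. As in [1], our agents optimize slot by slot.

### B. Revenue of Welfare-Maximizing Auctions

Bulow and Klemperer [4] show that, for identical regular bidders, the Vickrey auction with one extra bidder beats Myerson's optimal auction [5]. Babaioff et al. [6] sharpen the multi-unit version. Roughgarden et al. [7] replace extra bidders by a supply limit, including in matching markets, with bidders identically distributed for each item.

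For non-identical bidders, Hartline and Roughgarden [8] duplicate every bidder. Fu et al. [9] and Feng and Jin [10] duplicate just one in a single-item auction. The closest antecedent of Theorem 2 is a step in [9]: if every bidder's upper quartile is below half of the ex ante optimal revenue, then the Vickrey auction is a 40-approximation. Our hypothesis concerns only observable winning frequencies, and our constant is exact in all matroids taken together.

Jin and Li [11] show that an optimized anonymous price is a $(2+O(1/\sqrt k))$-approximation in large $k$-unit markets. Our limit is also 2, but $\mathfrak A$ optimizes no price for revenue, and we also cover multi-dimensional agents.

### C. Techniques

The virtual values in Appendix D follow Cai et al. [12], with thresholds as in Yao [13]. Stability of optimal matchings is used for revenue bounds in [7]. The variance inequality in Appendix B goes back to [14], and its consequence for order statistics appears in [10]. Lemma 2 is a variant of an inequality from reliability theory [15].

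## III. System Model

### A. IOL Framework Overview

There are $N$ agents, $K$ arms and $T$ slots. Arm $k$ has reward $r_k^t\in[0,1]$ with unknown mean $\bar r_k$. Agent $n$ has private cost $c^t_{n,k}\in[0,1]$ for pulling it. Slots are IID, rewards are independent of costs, and different agents' costs are independent.

In each slot the principal selects a matching of agents to arms. Agent $n$ may be hired in a long-run fraction $\phi_n>0$ of the slots. We write $\phi=\max_n\phi_n$. The expected total reward minus payments is $\mathtt{Pro}(T)$, and
$$\underline{\mathtt{Pro}}=\liminf_{T\to\infty}\mathtt{Pro}(T)/T .$$

### B. Cost Distributions

We treat two models.

- **Common costs:** $c_{n,k}=c_n$ for every arm $k$.
- **Independent costs:** $c_{n,1},\dots,c_{n,K}$ are independent.

**Definition 1 (Regularity).** A cost with distribution function $G$ is regular if it is supported on an interval, has a continuous positive density $G'$ in the interior, and $c+G(c)/G'(c)$ is nondecreasing there.

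All costs are assumed regular. Uniform and truncated normal costs are examples. No two distributions need be related.

**Definition 2 (Load).** The load of an instance is
$$\gamma=\max_{n,k}\frac{\phi_n}{\Pr[c_{n,k}<\bar r_k]}\ \ge\ \phi .$$
An instance is *low-cost* if $c_{n,k}\le\bar r_k$ almost surely for all $n,k$. In that case $\gamma=\phi$.

We assume $\gamma<1$, so each cap is smaller than the frequency with which the agent is worth hiring.

### C. Profit Benchmark

A one-slot mechanism, possibly randomized, is *admissible* if for every profile of the other bids, truthful bidding maximizes an agent's expected payoff and makes it nonnegative.

**Baseline 1.** Suppose the principal knows $\bar r$ and all cost distributions. Let $\mathrm{OPT}$ be the supremum of the expected profit over admissible mechanisms that hire each agent $n$ with probability at most $\phi_n$. Let $\mathrm{OPT}_\infty$ be the supremum without caps.

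Any $T$-slot mechanism that is admissible in every slot and exceeds the caps by $o(T)$ earns at most $T\cdot\mathrm{OPT}+o(T)$. To see this, average its one-slot rules, and run the average with a probability $1-o(1)$ that restores the caps.

## IV. Mechanism Description

### A. Overview of Mechanism $\mathfrak A$

Given a reward vector $r$ and multipliers $\lambda\ge0$, put $w_{n,k}=r_k-c_{n,k}-\lambda_n$. Let $W$ be the maximum weight of a matching, and $W_{-n}$ the maximum without agent $n$. In slot $t$, mechanism $\mathfrak A$ of [1] does the following.

1. It sets $\hat r^t_k$ to the empirical mean of arm $k$ plus $\sqrt{3\ln t/(2j)}$, truncated at 1, where $j$ is the number of earlier pulls. If $j=0$, then $\hat r_k^t=1$.
2. It selects a maximum-weight matching for $(\hat r^t,\lambda^t)$, and pays each hired agent $n$ his bid plus $W-W_{-n}$.
3. It sets $\lambda_n^{t+1}=(\lambda^t_n+\eta(z_n^t-\phi_n))^+$, where $z_n^t$ indicates that $n$ was hired and $\lambda^1=0$.

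The step size of [1] satisfies $\eta\to0$ and $\eta T\to\infty$, which is all we use. Truthful bidding is dominant in each slot [1, Theorem 1], and we assume agents bid truthfully.

### B. Two Sources of Profit

Let $x_n$ be the probability that agent $n$ is hired at $(r,\lambda)$. We call it his *share*. If $r$ is the true mean vector, the expected one-slot profit is
$$\Pi(r,\lambda)=\Lambda+P,\qquad \Lambda=\sum_n\lambda_nx_n,\qquad P=\mathbb E\Big[W-\sum_n(W-W_{-n})\Big].\tag{1}$$
The term $\Lambda$ comes from the caps, and $P$ comes from competition.

Let $D(r,\lambda)=\mathbb E[W]+\sum_n\lambda_n\phi_n$. We say that $\lambda$ is *clearing* for $r$ if it minimizes the convex function $D(r,\cdot)$ over $\mathbb R_+^N$. The hired set is almost surely unique. Hence $x_n$ and $\Pi$ are continuous, and $\partial D/\partial\lambda_n=\phi_n-x_n$. A clearing vector therefore satisfies
$$x_n\le\phi_n,\qquad \lambda_nx_n=\lambda_n\phi_n.\tag{2}$$

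## V. Performance Analysis

### A. Profit of Mechanism $\mathfrak A$

Define
$$\psi(h)=\int_0^1(h^s-h)\,ds=\frac{1-h}{\ln(1/h)}-h,\qquad \kappa=\frac{\gamma}{\psi(\gamma)},\qquad C(\gamma)=1+\frac1{1-\gamma}+\kappa .$$

**Theorem 1.** *For all $N$ and $K$, mechanism $\mathfrak A$ satisfies*
$$\underline{\mathtt{Pro}}\ \ge\ \frac{\mathrm{OPT}}{C(\gamma)}\qquad\text{with common costs,}$$
$$\underline{\mathtt{Pro}}\ \ge\ (1-\phi)(1-2\phi)\,\frac{\mathrm{OPT}}{C(\gamma)}\qquad\text{with independent costs and }\phi<\tfrac12 .$$

We make two comments.

- The caps may be unequal, and any subset of them may bind.
- Since $h^s-h\ge h(1-h)(1-s)$, we have $C(\gamma)\le1+3/(1-\gamma)$. As $\gamma\to0$, we have $C(\gamma)=2+O(\gamma\ln(1/\gamma))$.

### B. The Exact Ratio under Slack Caps

If no cap binds, $\mathfrak A$ is a plain VCG auction, and we can determine its ratio exactly. We state the underlying result for a seller, since it does not involve learning. A value is regular if it is a constant minus a regular cost.

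**Theorem 2.** *Let bidders have independent nonnegative regular values, and let the feasible sets of winners form a matroid. In VCG without reserves, let bidder $n$ win with probability $x_n<1$ and pay $\mathrm{Pay}_n$ in expectation. Then Myerson's optimal revenue is at most*
$$\sum_n\Big(1+\frac1{1-x_n}\Big)\mathrm{Pay}_n .$$
*In particular, if all $x_n\le\phi$, then VCG earns a fraction $(1-\phi)/(2-\phi)$ of the optimal revenue.*

For example, if no bidder wins more than half of the time, no auction can more than triple the revenue. A seller can check this hypothesis from the identities of past winners alone.

**Theorem 3.** *Consider low-cost instances with common costs.*

*(a) If every share at $(\bar r,0)$ is strictly below its cap, then $\underline{\mathtt{Pro}}\ge\frac{1-\phi}{2-\phi}\,\mathrm{OPT}_\infty$.*

*(b) For every $\phi\in(0,1)$ and $\epsilon>0$, some such instance, with all caps equal to $\phi$, has $\underline{\mathtt{Pro}}\le\big(\frac{1-\phi}{2-\phi}+\epsilon\big)\mathrm{OPT}$.*

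The instance in (b) is a multi-unit auction, so it also shows that Theorem 2 is tight for every $\phi$.

### C. Power of Crowd

In the large systems of [1], the caps are of order $1/N$. If the probabilities $\Pr[c_{n,k}<\bar r_k]$ stay bounded away from zero, then $\gamma=O(1/N)$ as well. Theorems 1 and 3 immediately give the following.

**Corollary 1.** *In both cost models, $\underline{\mathtt{Pro}}\ge\big(\tfrac12-O(\gamma\ln(1/\gamma))\big)\mathrm{OPT}$, uniformly in $N$, $K$ and the distributions. With common costs, the worst-case ratio tends to exactly $1/2$ as $\gamma\to0$.*

A principal who is not obliged to respect any caps may still choose to impose them.

**Corollary 2.** *Consider low-cost instances. With common costs and all caps equal to $2/5$, we have $\underline{\mathtt{Pro}}\ge\mathrm{OPT}_\infty/4.24$. With independent costs and all caps equal to $1/5$, we have $\underline{\mathtt{Pro}}\ge\mathrm{OPT}_\infty/7$.*

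This is a counterpart of supply limiting [7] for non-identical agents, in which the limit is placed on each agent's share.

## VI. Numerical Results

The table evaluates our bounds on $\underline{\mathtt{Pro}}/\mathrm{OPT}$ for low-cost instances. Guarantees are rounded down and the upper bound is rounded up.

| Cap $\phi$ | 0.5 | 0.2 | 0.1 | 0.01 |
|---|---|---|---|---|
| Guarantee, independent costs | – | 0.164 | 0.293 | 0.471 |
| Guarantee, common costs | 0.190 | 0.342 | 0.407 | 0.485 |
| Worst-case upper bound, common costs | 0.334 | 0.445 | 0.474 | 0.498 |

## VII. Conclusions and Future Works

Utilization caps give the welfare mechanism of [1] a constant fraction of the optimal profit, without any symmetry among agents. For common costs, the fraction is determined exactly under slack caps and in the limit of small caps.

We have not determined the exact constant for a fixed binding cap, or the exact limit for independent costs. Our guarantees are asymptotic in $T$, and they do not cover agents who bid to influence later multipliers.

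## Appendix A. One Regular Value

Let $v$ be a regular value with density $f$. Put $q(y)=\Pr[v>y]$ and $F=1-q$. The virtual value $\nu=v-q(v)/f(v)$ is nondecreasing in $v$ and at most $v$.

The revenue curve $R(u)=u\,q^{-1}(u)$ is concave, its derivative is the virtual value, and $R(u)$ is the integral of $\nu$ over the top $u$ quantiles [5], [16]. Define
$$g(y)=\Pr[\nu>y]\le q(y),\qquad J(y)=\mathbb E(\nu-y)^+=\int_y^\infty g .$$

If a bounded threshold $\theta$ is independent of $v$ and has distribution function $H$, we write
$$\rho=\mathbb E(\nu-\theta)^+=\mathbb E J(\theta)=\int g(y)H(y)\,dy.\tag{3}$$

In an admissible mechanism, an agent's payoff $U\ge0$ is the integral, along each value coordinate, of the corresponding allocation probability $\pi$. Fubini's theorem then gives, for any $\beta$,
$$\mathbb E\big[U\mathbf 1\{v>\beta\}\big]\ge\mathbb E\big[\pi\,(v-\nu)\,\mathbf 1\{v>\beta\}\big].\tag{4}$$

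**Lemma 1.** *Let $\bar q=q(0)>0$.*

*(a) $J(y)\,(1-q(y)/\bar q)^+\le y^+\,(q(y)-g(y))$ for all $y$.*

*(b) $z\,q(y+z)\le J(y)$ for all $y$ and all $z\ge0$.*

*(c) If $v\ge0$, then $F(y)q(y)\le yf(y)$ for almost all $y>0$.*

*Proof.* (a) Write $q=q(y)$ and $u=g(y)\le q$. The left side vanishes unless $0<q<\bar q$. In that case $y>0$ lies inside the support, $R(q)=yq$, and $J(y)=R(u)-yu$. Concavity and $R(\bar q)\ge0$ give $R(u)(\bar q-q)\le yq(\bar q-u)$. Hence
$$J(y)(\bar q-q)\le yq(\bar q-u)-yu(\bar q-q)=y\bar q(q-u).$$

(b) We have $\mathbb E[\nu\mathbf 1\{v>p\}]\ge p\,q(p)$ for every $p$. So $J(y)\ge\mathbb E[(\nu-y)\mathbf 1\{v>y+z\}]\ge zq(y+z)$.

(c) Inside the support, $0\le R(1)\le R(q)+R'(q)F=y-qF/f$. Outside it, $Fq=0$. ∎

## Appendix B. Proof of Theorem 2

Delete the loops of the matroid. Let $\theta_n$ be the VCG threshold of bidder $n$, with distribution function $H_n$. For $y\ge0$, we have $\theta_n\le y$ exactly when $n$ is not spanned by $\{m\ne n:v_m>y\}$.

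**Step 1: bounding the optimum.** If a loser $m$ can replace a winner $n$ in the winning basis, then $\theta_n\ge v_m$. The basis therefore remains optimal when every $v_n$ is replaced by $\min(v_n,\theta_n)$, and its weight becomes the VCG revenue.

Also $\nu_n\le\min(v_n,\theta_n)+(\nu_n-\theta_n)^+$. Myerson's revenue is the expected maximum virtual weight of a feasible set, so it is at most $\sum_n(\mathrm{Pay}_n+\rho_n)$. It remains to prove $(1-x_n)\rho_n\le\mathrm{Pay}_n$. Fix $n$ and drop its index.

**Step 2: the threshold is dispersed.** For $y>0$, the indicator of $\theta\le y$ is an increasing Boolean function of the independent indicators of $v_m\le y$. Let $I_m$ be the probability that coordinate $m$ is pivotal. Then $H'(y)=\sum_m f_m(y)I_m$ almost everywhere. The Efron–Stein inequality and Lemma 1(c) give
$$H(y)(1-H(y))\le\sum_mF_m(y)q_m(y)I_m\le yH'(y).\tag{5}$$

**Step 3: a covariance identity.** We have $1-x=\mathbb EF(\theta)$ and $J(\theta)=\int g(y)\mathbf 1\{\theta\le y\}\,dy$. Therefore
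$$(1-x)\rho=\mathbb E[F(\theta)J(\theta)]+\int_0^\infty g(y)\,\mathrm{Cov}\big(F(\theta),\mathbf 1\{\theta>y\}\big)\,dy .$$

By Lemma 1(a) with $\bar q=1$, the first term is at most $\mathbb E[\theta q(\theta)]-\mathbb E[\theta g(\theta)]$.

Since $F(\theta)\in[0,1]$, the covariance is at most $H(y)(1-H(y))$. By (5), the integral is then at most $\mathbb E[\theta g(\theta)]$.

The sum is at most $\mathbb E[\theta q(\theta)]=\mathrm{Pay}$. ∎

## Appendix C. Common Costs

With positive multipliers, (5) can fail. We replace it by a comparison with a randomly thinned crowd. This appendix and the next prove the following one-slot bound.

**Proposition 1.** *Let $r\ge\bar r$, let $\lambda$ be clearing for $r$, and let $\Lambda,P$ be as in (1). An admissible mechanism that hires each agent $n$ with probability $u_n$ earns at most $\sum_n\lambda_nu_n+B$, where*
$$B=P+\frac{\Lambda+P}{1-\gamma}+\kappa P\qquad\text{with common costs,}$$
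$$B=\frac{P}{1-2\phi}+\frac1{1-\phi}\left(\frac{\frac{\Lambda}{1-\phi}+\frac{P}{1-2\phi}}{1-\gamma}+\frac{\kappa P}{1-2\phi}\right)\qquad\text{with independent costs and }\phi<\tfrac12 .$$

Raising the rewards from $\bar r$ to $r$ cannot lower that mechanism's profit or raise the load. So we evaluate everything at $r$.

### 1) Structure of the Auction

Let $r_0=\min_kr_k$, $b_k=r_k-r_0$, $v_n=r_0-c_n$ and $w_n=v_n-\lambda_n$. Give each arm a dummy bid $-b_k$. Then $W$ equals $\sum_kb_k$ plus the sum of the $K$ largest of the $N+K$ bids. The agents among these are hired, and the arms whose dummies are among them stay idle.

Let $\tau_n$ be the $K$-th largest bid other than $w_n$, and let $\theta_n=\lambda_n+\tau_n$. Agent $n$ is hired when $v_n>\theta_n$, and $W-W_{-n}=(v_n-\theta_n)^+$.

For every hired agent, $\tau_n$ equals the $(K+1)$-th largest bid $\tau$. Every pulled arm has $b_k+\tau\ge0$. Hence
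$$W-\sum_n(W-W_{-n})=\sum_{k\text{ pulled}}(b_k+\tau)\ \ge\sum_{n\text{ hired}}\tau_n^+ .\tag{6}$$
The left side of (6) is also the value of $W$ at the bids $\min(w_n,\tau_n)$.

By (4), an admissible mechanism with allocation $\pi$ earns at most $\mathbb E\sum_{n,k}\pi_{n,k}(\nu_n+b_k)$. This is at most $\sum_n\lambda_nu_n$ plus the expected value of $W$ at the bids $\nu_n-\lambda_n$. Now
$$\nu_n-\lambda_n\le\min(w_n,\tau_n)+(\nu_n-\theta_n)^+,$$
and $W$ is increasing and 1-Lipschitz in each bid. So the mechanism earns at most
$$\sum_n\lambda_nu_n+P+\sum_n\rho_n .\tag{7}$$

By (2), the common-cost case of Proposition 1 follows from (7) and Lemma 3 below.

### 2) Thinning the Crowd

**Lemma 2.** *Let $\xi_1,\dots,\xi_m$ be independent. Obtain $\xi^{(s)}$ by independently replacing each coordinate by a symbol $\varnothing$ with probability $1-s$, where $s\in(0,1]$. If a $\{0,1\}$-valued function $h$ never decreases under such a replacement, then $\mathbb Eh(\xi^{(s)})\ge(\mathbb Eh(\xi))^s$.*

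*Proof.* We induct on $m$, the case $m=0$ being trivial. Let $a(z)=\mathbb Eh(\xi_1,\dots,\xi_{m-1},z)$, so that $a(z)\le a(\varnothing)$. We may assume $a(\varnothing)>0$. Put $Y=a(\xi_m)/a(\varnothing)\in[0,1]$. By induction,
$$\mathbb Eh(\xi^{(s)})\ge a(\varnothing)^s\,(1-s+s\,\mathbb EY^s)\ge a(\varnothing)^s\,(1-s+s\,\mathbb EY)\ge\big(a(\varnothing)\,\mathbb EY\big)^s .\qquad∎$$

**Lemma 3.** *With common costs, let $\lambda\ge0$ be any vector, clearing or not, whose shares satisfy $x_n\le\gamma\,q_n(0)$. Then*
$$\sum_n\rho_n\le\frac{\Lambda+P}{1-\gamma}+\kappa P .$$

*Proof.* Let $H_n$ be the distribution function of $\theta_n$. We bound the profit from below in two ways.

First, put $\hat q_n=\min(q_n/q_n(0),1)$, so that $\mathbb E\hat q_n(\theta_n)\le\gamma$. Lemma 1(a) gives
$$\mathbb E[\theta_n^+q_n(\theta_n)]\ge\int g_n(y)\,\mathbb E\big[(1-\hat q_n(\theta_n))\mathbf 1\{\theta_n\le y\}\big]\,dy\ge\int g_n\,(H_n-\gamma)^+ .$$
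Since $\theta_n^+\le\lambda_n+\tau_n^+$, summing and using (6) yields
$$\Lambda+P\ge\sum_n\int g_n\,(H_n-\gamma)^+.\tag{8}$$

Second, retain each agent independently with probability $s$, and let $\omega(s)$ be the resulting expectation of $W$. Let $H_n^{(s)}$ be the distribution function of $\theta_n$ when the other agents are thinned in this way. Then
$$\omega(0)=0,\qquad\omega'(s)=\sum_n\int q_nH_n^{(s)},\qquad P=\omega(1)-\omega'(1).$$
Removing an agent cannot raise $\theta_n$, so Lemma 2 gives $H_n^{(s)}\ge H_n^s$. Therefore
$$P=\int_0^1\big(\omega'(s)-\omega'(1)\big)\,ds\ge\sum_n\int q_n\,\psi(H_n)\ge\sum_n\int g_n\,\psi(H_n).\tag{9}$$

Finally, the function $h-(h-\gamma)^+/(1-\gamma)$ is piecewise linear with vertices $(0,0)$, $(\gamma,\gamma)$ and $(1,0)$. The concave function $\kappa\psi$ passes through these three points. Hence
$$h\le\frac{(h-\gamma)^+}{1-\gamma}+\kappa\,\psi(h)\qquad\text{for all }h\in[0,1].$$
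Substitute $h=H_n(y)$ in (3), sum over $n$, and apply (8) and (9). ∎

## Appendix D. Independent Costs

Put $v_{n,k}=r_k-c_{n,k}$. We compare the matching market with $K$ separate single-arm auctions that use the same multipliers. In auction $k$, agent $n$ faces the threshold
$$\theta_{n,k}=\lambda_n+\max_{m\ne n}w_{m,k}^+ ,$$
where an empty maximum is zero. He wins with probability $x'_{n,k}$.

Let $s_k$ be the second largest of the numbers $w_{n,k}^+$, or zero if $N=1$. Define
$$\Lambda'=\sum_{n,k}\lambda_nx'_{n,k},\qquad P'=\sum_k\mathbb Es_k,\qquad\rho_{n,k}=\mathbb E(\nu_{n,k}-\theta_{n,k})^+ .$$

**Step 1: the separate auctions have small shares.** If $n$ wins auction $k$, then he is hired in the optimal matching $M$. Otherwise, giving him arm $k$ would improve $M$.

These events are independent across $k$, so $\prod_k(1-x'_{n,k})\ge1-x_n$. Consequently
$$x'_{n,k}\le x_n,\qquad\sum_kx'_{n,k}\le-\ln(1-x_n)\le\frac{x_n}{1-\phi},\qquad\Lambda'\le\frac{\Lambda}{1-\phi}.\tag{10}$$
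Lemma 3 thus applies to each auction, as a common-cost market with one arm. Summing over $k$ gives
$$\sum_{n,k}\rho_{n,k}\le\frac{\Lambda'+P'}{1-\gamma}+\kappa P'.\tag{11}$$

**Step 2: the matching market is nearly as competitive.** For $(n,k)\in M$, put $p_k=W_{-n}-(W-w_{n,k})\ge0$. For an idle arm, put $p_k=0$. Then $P=\mathbb E\sum_kp_k$. Every idle agent $m$ satisfies $w_{m,k}\le p_k$, because he could take over arm $k$.

Let $M_k$ be the optimal matching without arm $k$, and let $S_k$ be its set of idle agents. Both $M$ and $M_k$ are almost surely unique. Their symmetric difference is therefore empty or a single alternating path starting at $k$, since any other component could be switched to improve one of them.

It follows that $M$ hires every agent hired in $M_k$, and at most one agent of $S_k$. In particular, $\Pr[n\notin S_k]\le x_n\le\phi$.

The set $S_k$ is independent of the costs on arm $k$. Given those costs, the two highest bidders on $k$ both lie in $S_k$ with probability at least $1-2\phi$. One of them is then idle in $M$, so $p_k\ge s_k$. Hence
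$$P'\le\frac{P}{1-2\phi}.\tag{12}$$

**Step 3: bounding an admissible mechanism.** Call the arm maximizing $v_{n,k}-\theta_{n,k}$ the *favorite* of agent $n$. Put $\tilde v_{n,k}=\nu_{n,k}$ on the favorite, and $\tilde v_{n,k}=v_{n,k}$ on the other arms.

With all other values fixed, $k$ is the favorite exactly when $v_{n,k}$ exceeds some number. Applying (4) to each $k$ bounds the profit by $\mathbb E\sum_{n,k}\pi_{n,k}\tilde v_{n,k}$.

Next,
$$\tilde v_{n,k}-\lambda_n\le s_k+(\tilde v_{n,k}-\theta_{n,k})^+ .$$
Indeed, the highest bidder on $k$ has $\theta_{n,k}=\lambda_n+s_k$, and every other agent has $\tilde v_{n,k}-\lambda_n\le w_{n,k}\le s_k$.

Let $\sigma_n$ be the second largest of the numbers $(v_{n,k}-\theta_{n,k})^+$ over $k$, or zero if $K=1$. Because $\pi$ is a fractional matching, the profit is at most
$$\sum_n\lambda_nu_n+P'+\sum_{n,k}\rho_{n,k}+\sum_n\mathbb E\sigma_n.\tag{13}$$

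**Step 4: the last term is small.** Fix $n$, and put
$$Q(z)=\sum_k\Pr[v_{n,k}-\theta_{n,k}>z],\qquad L=\frac{\phi}{1-\phi},\qquad\varrho=\sum_k\rho_{n,k}.$$
For $z>0$, we have $Q(z)\le L$ by (10), and $Q(z)\le\varrho/z$ by Lemma 1(b). Independence across arms gives
$$\mathbb E\sigma_n\le\frac12\int_0^\infty Q(z)^2\,dz\le\frac12\int_0^\infty\min(L,\varrho/z)^2\,dz=L\varrho .$$

Since $1+L=1/(1-\phi)$, substituting this bound and (10)–(12) into (13) completes the proof of Proposition 1. ∎

## Appendix E. The Learning Dynamics

Let $\lambda^*\in[0,1]^N$ be clearing for $\bar r$, and put $S^*=D(\bar r,\lambda^*)$. Define
$$\mathcal B=\prod_k[\bar r_k,1]\times[0,2]^N,\qquad\mathcal Z=\{(r,\lambda)\in\mathcal B:D(r,\lambda)=S^*\}.$$
The function $D$ is nondecreasing in $r$. Hence $D\ge S^*$ on $\mathcal B$, and at every point of the compact set $\mathcal Z$, the vector $\lambda$ is clearing for both $r$ and $\bar r$.

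**Lemma 4.** *Every limit point of $\mathtt{Pro}(T)/T$ lies between $\min_{\mathcal Z}\Pi$ and $\max_{\mathcal Z}\Pi$.*

*Proof.* An agent with $\lambda_n^t>1$ is not hired, so $\lambda_n^t\le1+\eta\le2$ for large $T$.

By Hoeffding's inequality and a union bound over the sample count $j$, we have $0\le\hat r_k^t-\bar r_k\le\sqrt{6\ln t/j}$ except with probability $2t^{-2}$. This has two consequences:

- The pair $(\hat r^t,\lambda^t)$ lies outside $\mathcal B$ in $O(1)$ slots in expectation.
- The expected sum of $|\hat r_k^t-\bar r_k|$ over all pulls is $O(K\sqrt{T\ln T})$.

In particular, $\mathtt{Pro}(T)=\sum_t\mathbb E\,\Pi(\hat r^t,\lambda^t)+o(T)$.

Expanding $\|\lambda^{t+1}-\lambda^*\|^2$ and telescoping gives the usual gradient-descent bound
$$\sum_{t,n}(\lambda_n^t-\lambda_n^*)(\phi_n-z_n^t)\le\frac N{2\eta}+\frac{\eta NT}2=o(T).$$

Let $M^t$ be the matching in slot $t$. Given the past, $D(\hat r^t,\lambda^t)$ is the expectation of
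$$\sum_{(n,k)\in M^t}(\hat r_k^t-c^t_{n,k})+\sum_n\lambda_n^t(\phi_n-z_n^t).$$
Replacing $(\hat r^t,\lambda^t)$ by $(\bar r,\lambda^*)$ in this expression makes its expectation at most $S^*$. By the preceding bounds, the replacement lowers the expected sum over $t$ by at most $o(T)$. Thus
$$\sum_t\mathbb E[D(\hat r^t,\lambda^t)-S^*]\le o(T).$$

On $\mathcal B$, the function $D-S^*$ is nonnegative, and it is bounded away from zero outside any neighborhood of $\mathcal Z$. So only $o(T)$ slots, in expectation, fall outside that neighborhood. Continuity of $\Pi$ completes the proof. ∎

## Appendix F. Proofs of the Remaining Results

**Proof of Theorem 1.** Take $(r,\lambda)\in\mathcal Z$. If $u_n\le\phi_n$ for all $n$, then $\sum_n\lambda_nu_n\le\Lambda$ by (2). Proposition 1 gives $\mathrm{OPT}\le\Lambda+B$.

This is at most $C(\gamma)(\Lambda+P)$ with common costs, and at most $C(\gamma)(\Lambda+P)/((1-\phi)(1-2\phi))$ with independent costs. Apply Lemma 4. ∎

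**Proof of Corollary 2.** With equal caps, (2) gives $\sum_n\lambda_n=\Lambda/\phi$. Proposition 1 then gives $\mathrm{OPT}_\infty\le\Lambda/\phi+B$ on $\mathcal Z$.

- With common costs and $\phi=\gamma=2/5$, we have $\kappa<1.57$, and the bound is at most $4.17\Lambda+4.24P$.
- With independent costs and $\phi=\gamma=1/5$, we have $\kappa<0.674$, and the bound is at most $6.96\Lambda+5.68P$.

Apply Lemma 4. ∎

**Proof of Theorem 3(a).** The gradient of $D(\bar r,\cdot)$ at zero is strictly positive in every coordinate. So zero is the only clearing vector for $\bar r$, and $\lambda=0$ throughout $\mathcal Z$.

Put $\bar r_0=\min_k\bar r_k$. The values $\bar r_0-c_n$ are positive almost surely and all shares are below 1, so $N>K$. Let $V$ and $V^*$ be the VCG revenue and the optimal revenue of the $K$-unit auction with these values.

For every $r\ge\bar r$, we have $\Pi(r,0)=\sum_k(r_k-\bar r_0)+V$. By (4), we also have $\mathrm{OPT}_\infty\le\sum_k(\bar r_k-\bar r_0)+V^*$. Theorem 2 and Lemma 4 give the claim. ∎

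**Proof of Theorem 3(b).** Let every reward equal 1, and describe agents by their values $1-c_n$. Fix $u\in(0,\phi)$ and $0<a<\min(u^2,1/2)$. Define
$$v(z)=\frac{a(1-z)}{z+a},\qquad p=v(u).$$
There are two groups of agents.

- Group A has $\lfloor K/u\rfloor$ agents, each with value $v(z)$ for an independent uniform $z\in[0,1]$. This value is regular, because $R(z)=a\big[1+a-z-a(1+a)/(z+a)\big]$ is concave.
- Group B has $\lceil K/\phi\rceil$ agents, with values uniform on $[(1-2a)p,(1-a)p]$.

As $K\to\infty$, the $(K+1)$-th highest value converges in probability to $p$. The shares at $\lambda=0$ tend to $u$ in group A and to $0$ in group B. For large $K$ all caps are therefore slack, $\mathcal Z$ is a single point, and Lemma 4 gives $\underline{\mathtt{Pro}}=K(p+o(1))$.

Now consider another mechanism. While arms remain, it offers the agents of group A, in a fixed order, the payment $1-v(\sqrt a)$. It offers the remaining arms to uniformly random distinct agents of group B, at the payment $1-(1-2a)p$. This mechanism is admissible and respects the caps. Its profit per arm tends to
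$$\frac{R(\sqrt a)}u+\Big(1-\frac{\sqrt a}u\Big)(1-2a)p .$$

As $a\to0$, we have $R(\sqrt a)/a\to1$ and $p/a\to(1-u)/u$. The ratio of this profit to $p$ thus tends to $1+1/(1-u)$. Letting $u\uparrow\phi$ completes the proof. ∎

## References

[1] Z. Wang, L. Gao, and J. Huang, "Socially-optimal mechanism design for incentivized online learning," arXiv:2112.14338.

[2] K. Kandasamy, J. E. Gonzalez, M. I. Jordan, and I. Stoica, "VCG mechanism design with unknown agent values under stochastic bandit feedback," arXiv:2004.08924.

[3] Y. Dai, N. Golrezaei, and P. Jaillet, "Efficiency, feasibility, and incentive-awareness in constrained online resource allocation," arXiv:2507.09473.

[4] J. Bulow and P. Klemperer, "Auctions versus negotiations," *American Economic Review*, 1996.

[5] R. Myerson, "Optimal auction design," *Mathematics of Operations Research*, 1981.

[6] M. Babaioff, Y. Feng, and Z. Luo, "Strengthening Bulow-Klemperer-style results for multi-unit auctions," arXiv:2602.11959.

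[7] T. Roughgarden, I. Talgam-Cohen, and Q. Yan, "Supply-limiting mechanisms," *ACM EC*, 2012.

[8] J. Hartline and T. Roughgarden, "Simple versus optimal mechanisms," *ACM EC*, 2009.

[9] H. Fu, C. Liaw, and S. Randhawa, "The Vickrey auction with a single duplicate bidder approximates the optimal revenue," arXiv:1905.03773.

[10] Y. Feng and Y. Jin, "Beyond regularity: Simple versus optimal mechanisms, revisited," arXiv:2411.03583.

[11] Y. Jin and Y. Li, "Anonymous pricing in large markets," arXiv:2601.16488.

[12] Y. Cai, N. Devanur, and S. M. Weinberg, "A duality based unified approach to Bayesian mechanism design," *ACM STOC*, 2016.

[13] A. C.-C. Yao, "An n-to-1 bidder reduction for multi-item auctions and its applications," *ACM-SIAM SODA*, 2015.

[14] Z. W. Birnbaum, J. D. Esary, and S. C. Saunders, "Multi-component systems and structures and their reliability," *Technometrics*, 1961.

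[15] Z. W. Birnbaum, J. D. Esary, and A. W. Marshall, "A stochastic characterization of wear-out for components and systems," *Annals of Mathematical Statistics*, 1966.

[16] J. Bulow and J. Roberts, "The simple economics of optimal auctions," *Journal of Political Economy*, 1989.
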